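# Generating Binary Time Series from Brownian Noise: Tight Width Bounds for Single-Layer Linear CDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Berndt et al. show that linear controlled differential equations (CDEs) are universal time series generators, and that width two suffices to generate their hard-core binary sequence from Bernoulli noise. We determine the width this example needs under their Ornstein–Uhlenbeck forecasting prior. We consider one linear layer driven by the increments of the prior on $[0,1]$, solved in continuous time or by a first-order scheme on any grid. Suppose the readout is $L$-Lipschitz and is applied to states in a unit ball. Then generating $n$ symbols to a fixed tolerance, with failure probability $\delta<1/3$, requires width $\Omega(\log(n/\delta)/\log L)$, however large or time-dependent the weights are. Linear readouts require width $\Omega(\log(n/\delta))$, with no condition on the states. For $L\ge8$, a construction with time-dependent weights and a ReLU readout matches the lower bound up to a constant factor. Our main tool is an isoperimetric inequality that passes from independent random matrices to their product, with a loss that does not depend on the number of factors.

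## 1 Introduction

Many forecasting problems have well-separated outcomes: a plant is on or off, a road is open or closed. A generative forecaster has to produce such outcomes from its prior, which in recent models is a Gaussian process [1, 4].

Berndt et al. [1] prove that maximally expressive Structured Linear CDEs (SLiCEs) approximate every continuous causal pushforward of a compactly supported prior. Their quantitative example is the hard-core law on binary sequences without consecutive ones. Given Bernoulli inputs, a dense selective model of width two generates it at every length and accuracy. For Gaussian priors they give a high-probability guarantee without a width bound, and regard the difference as mainly technical. We ask how much of the constant-width guarantee survives this change of prior.

**Main contributions.**

1. For Brownian and Ornstein–Uhlenbeck priors, we prove a tight trade-off between the width of a single first-order linear layer and the sensitivity of its readout (Theorem 1). The lower bound also holds in continuous time. With a linear readout, no fixed width generates even one fair bit with arbitrarily small failure probability.
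2. We show that roughness of the prior matters. For nondegenerate differentiable Gaussian priors, time-dependent weights allow constant width (Proposition 2).
3. We prove that if each of several independent random matrices must put mass in the gap between separated sets, then so must their product (Theorem 3). The loss is exponential in the dimension, which is unavoidable, and independent of the length.

### 1.1 Related work

**Expressivity of state space models.** Universality of dense and structured linear CDEs is proved in [2, 3]. The generative lower bounds of [1] concern non-selective and real diagonal transitions, whereas ours apply to dense selective ones. Communication arguments give lower bounds for state space models at finite precision [5]. We allow exact real arithmetic.

**Pushforwards and multimodal laws.** The closest results are those of Tanielian et al. [6] and Salmona et al. [7]. They use Gaussian isoperimetry to show that a generator must put mass between modes, in an amount controlled by the Lipschitz constant of the whole map from noise to output. That constant is unbounded for linear CDEs of width two, since the state may rotate arbitrarily fast. These results therefore do not bound the width.

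**Distributional inequalities.** After $M$ first-order steps, the state is a polynomial of degree at most $M$ in Gaussian variables. The inequalities of Carbery and Wright [8] and Kosov [9] apply to it, but degenerate as the grid is refined. Nazarov's Turán lemma [10], whose constants depend on the number of frequencies but not their size, is a commutative precedent for the uniformity we need. Non-abelian Littlewood–Offord theory [11, 12] gives upper bounds on the mass of points and subvarieties, while we need a lower bound on the mass of a gap.

Our proofs borrow Rabin's packing argument for automata with isolated cut points [13] and the Maurey–Pisier rotation argument [14]. The upper bound uses the familiar encoding of a number by sinusoids with geometrically spaced frequencies.

## 2 Width in the context of time series generation

### 2.1 Linear generators

The prior is a continuous Gaussian process $X$ on $[0,1]$ with finitely many channels. We call it *Brownian-type* if the law of $X-X_0$ is equivalent to that of a positive multiple of Brownian motion. By Girsanov's theorem this includes the Ornstein–Uhlenbeck process, either stationary or conditioned on an observed past.

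**Definition 2.1 (Linear generator).** A linear generator of width $d$ and order $q\ge1$ consists of a grid $0=t_0<\dots<t_M=1$, a deterministic $h_0\in\mathbb R^d$, and transitions

$$h_{t_j}=\Phi_jh_{t_{j-1}},\qquad \Phi_j=P_j(X_{t_j}-X_{t_{j-1}}),$$

where each $P_j$ is a $d\times d$ matrix of polynomials of degree at most $q$.

Order one gives $\Phi_j=I+A_j^0+\sum_iA_j^i\Delta_jX^i$. This covers the first-order approximation of the exponential used in [1]. The grid may be arbitrarily fine, and the weights may change at every step, which allows for time channels and deterministic masks. Bias terms cost one extra, constant coordinate.

The target is the hard-core law $\mu_n$ of [1, Section 2.3] with parameter $1/2$. It is the law of $(C_1,\dots,C_n)$, where $C_0=0$,

$$C_k=Z_k(1-C_{k-1}),$$

and the $Z_k$ are independent fair bits. Fix a tolerance $\varepsilon\in(0,1/2)$, and assume that the grid contains the output times $k/n$. We measure error in a high-probability sense, as [1] does for Gaussian priors, and allow any coupling.

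**Definition 2.2 (Sampling with gain $L$).** A generator samples $\mu_n$ with gain $L$ and failure probability $\delta$ if there are a seminorm $\|\cdot\|$ on $\mathbb R^d$, a readout $r:\mathbb R^d\to\mathbb R$ that is $L$-Lipschitz for this seminorm, and a coupling with $C\sim\mu_n$ such that, with probability at least $1-\delta$,

$$\|h_{k/n}\|\le1\quad\text{and}\quad|r(h_{k/n})-C_k|\le\varepsilon\qquad\text{for all }1\le k\le n.$$

The gain is thus the Lipschitz constant of the readout times the radius of the states that it reads. An accurate linear readout $r(h)=w^\top h$ always has gain $2$: take $\|h\|=|w^\top h|/2$.

### 2.2 The width of hard-core generation

**Theorem 1 (Width–gain trade-off).** *Let the prior be Brownian-type, $n\ge1$ and $0<\delta<1/3$.*

*(i) If a linear generator of width $d$ and order $q$ samples $\mu_n$ with gain $L\ge2$ and failure probability $\delta$, then*

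$$d\log L+\log q\ \ge\ c\log(n/\delta),$$

*where $c>0$ depends only on the prior and on $\varepsilon$.*

*(ii) For every $L\ge8$, some first-order generator with a ReLU readout samples $\mu_n$ with gain $L$, failure probability $\delta$ and width*

$$d=O\!\left(1+\frac{\log(n/\delta)}{\log L}\right).$$

The proof is in Appendices B and C. For first-order generators and $L\ge8$, the least width is therefore $\Theta(1+\log(n/\delta)/\log L)$. Constant width is possible only with a gain that is at least a power of $n/\delta$.

**Corollary 1.1 (Continuous time).** *Part (i), without the term $\log q$, also holds for the Linear NCDE*

$$dh_t=A^0(t)h_t\,dt+\sum_iA^i(t)h_t\circ dX^i_t$$

*with deterministic initial state and deterministic piecewise constant coefficients.*

### 2.3 Example: smooth priors

A differentiable prior can be read many times at essentially the same slope. This removes the obstruction.

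**Proposition 2.** *Let $X$ be a scalar prior with $C^1$ paths. Suppose that $(\dot X_{s_1},\dots,\dot X_{s_n})$ has a density for some $s_k\in((k-1)/n,k/n)$. Then, for every $\delta>0$, a first-order generator of width $3$ with a linear readout samples $\mu_n$ with failure probability $\delta$.*

The proof is in Appendix D. One of the three coordinates is constant, so this is width two in the convention of [1]. The hypothesis holds for the squared exponential kernel, and also for the time integral of an Ornstein–Uhlenbeck process. Driving the layer by the values of that process, instead of its increments, therefore changes the required width from logarithmic to constant.

## 3 A gap inequality for random matrix products

**Definition 3.1 (Splits and gaps).** Let $\theta\in(0,1]$. A *$\theta$-split* is a pair of Borel sets $S_0,S_1\subset\mathbb R^d$ which, for some seminorm, lie in the unit ball and are at distance at least $\theta$ from each other. Its *gap* is $S_*=\mathbb R^d\setminus(S_0\cup S_1)$. A random matrix $\Phi$ satisfies $\mathrm{Gap}(\theta,\kappa)$ if, for every $h\in\mathbb R^d$ and every $\theta$-split,

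$$\mathbb P(\Phi h\in S_*)\ \ge\ \kappa\min\{\mathbb P(\Phi h\in S_1),\ \mathbb P(\Phi h\notin S_1)\}.$$

Throughout, put

$$N=(1+2/\theta)^d.$$

Comparing volumes shows that the unit ball of any seminorm on $\mathbb R^d$ contains at most $N$ points at pairwise distance at least $\theta$. Note also that $N\ge3^d\ge d+2$.

**Theorem 3 (Length-free gap inequality).** *Let $\Phi_1,\dots,\Phi_M$ be independent random $d\times d$ matrices, each satisfying $\mathrm{Gap}(\theta,\kappa_0)$ with $\kappa_0\in(0,1]$. Then $\Phi_M\cdots\Phi_1$ satisfies $\mathrm{Gap}(\theta,\kappa)$ with*

$$\kappa=10^{-6}N^{-5}\kappa_0.$$

The factors need not be Gaussian, identically distributed, invertible or integrable. The next lemma supplies the hypothesis for our generators.

**Lemma 4 (One Gaussian step).** *A matrix of polynomials of degree at most $q\ge1$ in a Gaussian vector satisfies $\mathrm{Gap}(\theta,\theta/(8\pi q))$.*

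Both results are proved in Appendix A. Appendix C shows that, for $\theta\le1/16$ and large $d$, a loss of $\theta^{\Omega(d)}$ in Theorem 3 is unavoidable even for first-order Gaussian steps.

The proof of Theorem 3 follows the conditional probability of ending on one side of the split. States that are unlikely to end in the gap form at most $N$ clusters, so at any time this martingale lies near only a few values. The inequality for shorter products charges its passages across a level to the mass of the gap, at a price of order $1/\kappa$. In a counterexample, only a fraction of order $\kappa$ of the levels would be in use at any one time. The two factors cancel, so the induction closes without accumulating a loss.

## 4 Conclusion

Under a Brownian-type prior, a single first-order linear layer with bounded gain needs width of order $\log(n/\delta)$ to generate the hard-core law, and this is attained at every fixed gain $L\ge8$. Dense transitions, large weights and finer grids do not restore the constant width available with Bernoulli noise.

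### 4.1 Limitations and future work

The lower bound concerns a direct generator with one layer. It does not cover nonlinear stacks, lag channels or the flow-matching ODE of [1].

It covers polynomial approximations of the matrix exponential and the continuous-time equation, but not exact dense exponentials on a coarse grid. Theorem 3 reduces that case to a one-step estimate, which we have not proved.

The upper bound uses a fine grid, time-dependent weights and a large nonlinear readout. We do not know whether a linear readout can attain width $O(\log(n/\delta))$.

# Appendices

## A Proof of the gap inequality

### A.1 Proof of Theorem 3

We use induction on $M$. The case $M=1$ is immediate, so let $M\ge2$ and assume the result for shorter products.

Fix $h_0$ and a $\theta$-split with seminorm $\|\cdot\|$. In this appendix, write $h_k=\Phi_k\cdots\Phi_1h_0$ and $\Psi_k=\Phi_M\cdots\Phi_{k+1}$, with $\Psi_M=I$. Let $E$ be $S_1$ or its complement, chosen so that $p=\mathbb P(h_M\in E)\le1/2$. Suppose, for contradiction, that

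$$\mathbb P(h_M\in S_*)<\kappa p. \tag{1}$$

Define

$$u_k(h)=\mathbb P(\Psi_kh\in E),\qquad v_k(h)=\mathbb P(\Psi_kh\in S_*),\qquad G_k(\eta)=\{h:v_k(h)\le\eta\}.$$

Then $U_k=u_k(h_k)$ and $V_k=v_k(h_k)$ are martingales. We write $\mathbb P_j$ and $\mathbb E_j$ for conditioning on $\Phi_1,\dots,\Phi_j$, and set $K=4N^2$.

**Step 1: states that avoid the gap form few clusters.** Let $\eta>0$ and $G=G_k(\eta)$, and let $\Pi$ be a linear projection onto the span of $G$. Define the seminorm

$$|x|_G=\inf\Big\{\sum_i|c_i|:\ \Pi x=\sum_ic_ig_i,\ g_i\in G\Big\}.$$

Its unit ball contains $G$. Sums of at most $d$ terms suffice: along a linear dependence among the $g_i$, the cost $\sum|c_i|$ has a minimum at which one coefficient vanishes. We claim that

$$h,h'\in G,\quad|h-h'|_G<\theta\quad\Longrightarrow\quad|u_k(h)-u_k(h')|\le N\eta. \tag{2}$$

Write $h-h'=\sum_{i\le d}c_ig_i$ with $\sum|c_i|<\theta$. Outside an event of probability at most $(d+2)\eta\le N\eta$, the matrix $\Psi_k$ maps all of $h,h',g_1,\dots,g_d$ into $S_0\cup S_1$. In that case

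$$\|\Psi_kh-\Psi_kh'\|\le\sum_i|c_i|\,\|\Psi_kg_i\|<\theta,$$

so the two images lie on the same side of the split. This proves (2).

Taking a maximal $\theta$-separated subset of $G$ for $|\cdot|_G$, we conclude that

$$u_k(G_k(\eta))\text{ is covered by at most }N\text{ closed intervals of length }2N\eta. \tag{3}$$

**Step 2: fluctuations of $U$ force large values of $V$.** Let $0<k-j<M$. Put $\kappa_{jk}=\kappa_0$ if $k=j+1$, and $\kappa_{jk}=\kappa$ otherwise. Then $\Phi_k\cdots\Phi_{j+1}$ satisfies $\mathrm{Gap}(\theta,\kappa_{jk})$. We claim that, for all $a\in\mathbb R$ and $y>0$,

$$\min\{\mathbb P_j(U_k\le a),\ \mathbb P_j(U_k\ge a+y)\}\le\frac{2}{\kappa_{jk}}\,\mathbb P_j(V_k>y/K). \tag{4}$$

Take $\eta=y/K$ and $G=G_k(\eta)$. The intervals in (3) have total length at most $y/2$. Hence $(a,a+y)$ contains an interval $(b,b')$ that misses $u_k(G)$ and has length at least $y/(2N+2)>N\eta$. By (2), the sets

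$$S_0'=G\cap\{u_k\le b\},\qquad S_1'=G\cap\{u_k\ge b'\}$$

form a $\theta$-split for $|\cdot|_G$. Its gap is $\{v_k>\eta\}$. Moreover,

$$\mathbb P_j(h_k\notin S_1')\ge\mathbb P_j(U_k\le a),\qquad\mathbb P_j(h_k\in S_1')\ge\mathbb P_j(U_k\ge a+y)-\mathbb P_j(V_k>\eta).$$

The gap inequality for this split gives (4), since $1+1/\kappa_{jk}\le2/\kappa_{jk}$.

**Step 3: the cost of crossing a level.** From now on set $\eta=4\kappa p$ and $\gamma=2K\eta$. Call a level $x\in\mathbb R$ *active at time $k$* if its distance from $u_k(G_k(2\eta))$ is less than $\gamma$. This is a deterministic property. By (3), the levels active at any given time have Lebesgue measure at most

$$2N(\gamma+2N\eta)\le3N\gamma=24NK\kappa p\le p/4. \tag{5}$$

Suppose that $x$ is inactive at time $k$ and that $0<k-j<M$. We claim that

$$\mathbb E_j(x-U_k)^+-(x-U_j)^+\le\frac{6K}{\kappa_{jk}}\,\mathbb E_j(V_k-\eta)^+. \tag{6}$$

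Since $\mathbb E_jU_k=U_j$, the left side equals $\min\{\mathbb E_j(x-U_k)^+,\ \mathbb E_j(U_k-x)^+\}$.

Assume first that $\mathbb P_j(U_k\le x)\ge1/2$. For $y\ge\gamma$, inequality (4) gives

$$\mathbb P_j(U_k\ge x+y)\le\frac2{\kappa_{jk}}\,\mathbb P_j(V_k>y/K).$$

Because $x$ is inactive, $|U_k-x|<\gamma$ implies $V_k>2\eta=\gamma/K$. So for $0<y<\gamma$,

$$\mathbb P_j(U_k\ge x+y)\le\frac3{\kappa_{jk}}\,\mathbb P_j(V_k>2\eta).$$

Integrating over $y>0$ yields

$$\mathbb E_j(U_k-x)^+\le\frac{3K}{\kappa_{jk}}\,\mathbb E_j\big[V_k\mathbf 1_{\{V_k>2\eta\}}\big]\le\frac{6K}{\kappa_{jk}}\,\mathbb E_j(V_k-\eta)^+.$$

Otherwise $\mathbb P_j(U_k\ge x)\ge1/2$, and the same argument with $a=x-y$ bounds $\mathbb E_j(x-U_k)^+$. This proves (6).

**Step 4: summing over time.** Let $\mathcal I$ be the set of $x\in[p/2,p]$ that are inactive at time $1$. By (5), its measure is at least $p/4$. Each $x\in\mathcal I$ is also inactive at time $M$, because $u_M$ takes values in $\{0,1\}$ and $\gamma\le p/2$.

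Fix $x\in\mathcal I$. Cut $[0,M]$ at time $0$ and at every time when $x$ is inactive. This gives deterministic *stages* $[j,k]$, all of length less than $M$. Let $\zeta$ be the first cut time at which $V>\eta$, or $M$ if there is none.

By Doob's inequality and (1), $\mathbb P(\max_kV_k>\eta)\le1/4$. Therefore $\mathbb P(U_\zeta=0)\ge1-p-1/4\ge1/4$, and

$$\mathbb E(x-U_\zeta)^+\ge p/8,\qquad(x-U_0)^+=0.$$

Let $\beta_k=\mathbb E(V_k-\eta)^+$. For a stage $[j,k]$, we have $(V_j-\eta)^+=0$ on $\{\zeta>j\}$. Since $(V-\eta)^+$ is a submartingale,

$$\mathbb E\big[\mathbf 1_{\{\zeta>j\}}(V_k-\eta)^+\big]\le\beta_k-\beta_j.$$

Multiply (6) by $\mathbf 1_{\{\zeta>j\}}$, take expectations and sum over the stages. The left side telescopes, and we obtain

$$\frac p8\le6K\sum_{\text{stages }[j,k]}\frac{\beta_k-\beta_j}{\kappa_{jk}}. \tag{7}$$

**Step 5: averaging over levels.** Expand the sum in (7) into the nonnegative increments $\beta_i-\beta_{i-1}$. An increment has coefficient $1/\kappa_0$ if $[i-1,i]$ is itself a stage, and $1/\kappa$ otherwise. The second case requires $x$ to be active at time $i-1$ or $i$. By (5), this happens for at most a fraction $192NK\kappa$ of $\mathcal I$.

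Now average (7) over $x\in\mathcal I$, and use $\beta_M\le\mathbb EV_M<\kappa p$:

$$\frac p8\le6K\Big(\frac1{\kappa_0}+192NK\Big)\kappa p\le\frac{1158\,NK^2\kappa}{\kappa_0}\,p=\frac{18528}{10^6}\,p.$$

Since (1) implies $p>0$, this is a contradiction. $\square$

### A.2 Proof of Lemma 4

Write $\Phi=P(\xi)$ with $\xi$ standard Gaussian, and let $\xi'$ be an independent copy. Fix $h$ and a $\theta$-split, and put $p_i=\mathbb P(\Phi h\in S_i)$ for $i\in\{0,1,*\}$. The curve

$$f(\varphi)=P(\xi\cos\varphi+\xi'\sin\varphi)\,h$$

is a trigonometric polynomial of degree at most $q$, and each $f(\varphi)$ has the law of $\Phi h$. Let $B=\max\|f\|$. Bernstein's inequality, applied to the linear functionals dominated by the seminorm, gives $\|f'\|\le qB$.

Suppose that one of $f(0),f(\pi/2)$ lies in $S_0$ and the other in $S_1$. This has probability $2p_0p_1$. There are two cases.

- If $B>2$, then $\|f\|>1$ on an arc of length $1/q$ around a maximum.
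- If $B\le2$, then $\operatorname{dist}(f(\varphi),S_0)$ is $2q$-Lipschitz and takes both the value $0$ and a value at least $\theta$. It therefore lies in $(0,\theta)$ on a set of measure at least $\theta/(2q)$.

In both cases $f\in S_*$ on a set of measure at least $\theta/(2q)$. Averaging over $\varphi\in[0,2\pi]$ gives $p_*\ge\theta p_0p_1/(2\pi q)$.

Let $p=\min\{p_1,1-p_1\}$. Either $p_*\ge p/2$, or $p_0\ge(1-p_1)/2$ and hence $p_0p_1\ge p/4$. The lemma follows in both cases. $\square$

## B Proof of the width lower bound

### B.1 Change of measure

Rescale the prior so that the law $\mathbb P$ of $X-X_0$ is equivalent to Wiener measure $\mathbb Q$. We use the Feldman–Hájek theorem [15] in the following form. There is an orthonormal basis $(e_i)$ of $L^2$ whose Wiener integrals $\int e_i\,dX$ are, under $\mathbb P$, independent with laws $\mathcal N(m_i,\sigma_i^2)$, where

$$\sigma_i>0,\qquad\sum_i\big(m_i^2+(\sigma_i^2-1)^2\big)<\infty. \tag{8}$$

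For $s>1$ close enough to $1$, the $s$-th moments of the one-dimensional likelihood ratios, in either direction, are finite and equal to $1+O(m_i^2+(\sigma_i^2-1)^2)$. Hence both densities have a finite $s$-th moment. By Hölder's inequality, there are $a\in(0,1)$ and $A\ge1$, depending only on the prior, such that for every event $D$,

$$\mathbb P(D)\le A\,\mathbb Q(D)^a,\qquad\mathbb Q(D)\le A\,\mathbb P(D)^a. \tag{9}$$

### B.2 Proof of Theorem 1(i)

The sets $S_i=\{h:\|h\|\le1,\ |r(h)-i|\le\varepsilon\}$, for $i=0,1$, form a $\theta$-split with $\theta=(1-2\varepsilon)/L$. Let $\lambda(h)\in\{0,1,*\}$ record which of $S_0,S_1,S_*$ contains $h$, and put $Y_k=\lambda(h_{k/n})$. Let $F$ be the event that some $Y_k$ equals $*$. Under the given coupling $Y=C$ with probability at least $1-\delta$, so $\mathbb P(F)\le\delta$.

Under $\mathbb Q$ the transitions are independent. By Lemma 4 and Theorem 3, every product of consecutive transitions satisfies $\mathrm{Gap}(\theta,\kappa)$ with

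$$\kappa=\frac{\theta}{8\pi\cdot10^6\,qN^5}.$$

Put $\ell=2\lceil\log_2(12N)\rceil$. We construct an event $D$ with

$$\mathbb P(D)\ge\frac16,\qquad\mathbb Q(D)\le\frac{16\ell^2}{\kappa n}\,\mathbb Q(F). \tag{10}$$

**Short sequences.** Suppose $n<\ell$. Both $\{Y_1=0\}$ and $\{Y_1=1\}$ have $\mathbb P$-probability at least $1/2-\delta\ge1/6$. Let $D$ be the one that is less likely under $\mathbb Q$. The gap inequality gives $\mathbb Q(D)\le\mathbb Q(F)/\kappa$, which implies (10).

**Long sequences.** Suppose $n\ge\ell$, and form $J=\lfloor n/\ell\rfloor\ge n/(2\ell)$ consecutive blocks of $\ell$ outputs. Let $H_j$ be the event that no $*$ occurs before block $j$. Let $F_j$ be the event that the first $*$ occurs in block $j$.

Fix $j$ and work under $\mathbb Q$. Let $\Psi=(\Psi_1,\dots,\Psi_\ell)$ be the transitions from time $(j-1)\ell/n$ to the output times of the block. They are independent of the past. Let $\Psi'$ be an independent copy of $\Psi$.

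For a starting state $g$, let $f(g)$ be the probability that the word $(\lambda(\Psi_ig))_{i\le\ell}$ contains $*$. By the gap inequality, for each $i$, exactly one of $\Psi_ig$ and $\Psi_i'g$ lies in $S_1$ with probability at most $2f(g)/\kappa$. So the words produced by $\Psi$ and $\Psi'$ are binary and equal, except with probability at most

$$2f(g)+2\ell f(g)/\kappa\le4\ell f(g)/\kappa.$$

Integrate over the past on $H_j$, where $f$ has integral $\mathbb Q(F_j)$. Then fix a value $\psi$ of $\Psi'$ that does at least as well as the average. Let $\mathcal W_j$ be the set of binary words of the form $(\lambda(\psi_ig))_{i\le\ell}$ with $g\in\mathbb R^d$. We obtain

$$\mathbb Q\big(H_j\cap\{\text{block }j\text{ of }Y\text{ is not in }\mathcal W_j\}\big)\le\frac{4\ell}\kappa\,\mathbb Q(F_j). \tag{11}$$

States giving different words of $\mathcal W_j$ are $\theta$-separated points of the unit ball of the seminorm $\max_i\|\psi_ig\|$. Hence $|\mathcal W_j|\le N$.

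Let $D$ be the event that $Y$ contains no $*$ and at least $J/2$ of its blocks lie outside their lists $\mathcal W_j$. The $F_j$ are disjoint subsets of $F$. Thus (11) and Markov's inequality give $\mathbb Q(D)\le8\ell\,\mathbb Q(F)/(\kappa J)$, which yields the second part of (10).

Under $\mu_n$, two consecutive symbols take any prescribed values with conditional probability at most $1/2$, given the past. So block $j$ of $C$ lies in $\mathcal W_j$ with probability at most $N2^{-\ell/2}\le1/12$. By Markov's inequality, more than half of the blocks do so with probability at most $1/6$. Therefore $\mathbb P(D)\ge5/6-\delta\ge1/2$, and (10) is proved.

**Combining the estimates.** From (9) and (10),

$$(6A)^{-1/a}\le\mathbb Q(D)\le\frac{16\ell^2}{\kappa n}\,A\delta^a.$$

Hence $a\log(n/\delta)\le\log(\ell^2/\kappa)+O(1)$, with a constant depending only on the prior. Finally, $\log(\ell^2/\kappa)\le\log q+O_\varepsilon(d\log L)$, and $d\log L\ge\log2$ absorbs the additive constant. $\square$

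### B.3 Proof of Corollary 1.1

Euler–Maruyama schemes for the Itô form of the equation are first-order generators of the same width. They converge in probability at the output times under $\mathbb Q$, and hence under $\mathbb P$.

Fix $\varepsilon'=(\varepsilon+1/2)/2$ and $\delta'\in(\delta,\min\{2\delta,1/3\})$, and halve the seminorm. A sufficiently fine scheme then samples $\mu_n$ with tolerance $\varepsilon'$, gain $2L$ and failure probability $\delta'$. Apply Theorem 1(i), and use $\log(2L)\le2\log L$ and $\log(n/\delta)\le2\log(n/\delta')$. $\square$

## C Proof of the width upper bound

**Encoding.** For an integer $R\ge1$ and a real $\Lambda\ge2$, let $b=\lceil(3R+1)/\log_2\Lambda\rceil$ and

$$e(z)=(\cos\omega_iz,\ \sin\omega_iz)_{i=0}^b,\qquad\omega_i=2^{-R-1}\Lambda^i.$$

We claim that

$$|z|,|z'|\le2^R,\quad|z-z'|\ge4^{-R}\quad\Longrightarrow\quad\|e(z)-e(z')\|_\infty\ge\frac1{2\Lambda}. \tag{12}$$

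Indeed, $\omega_0|z-z'|\le1\le\omega_b|z-z'|$, so some $\omega_i|z-z'|$ lies in $[1/\Lambda,1]$. One of the two corresponding coordinates then differs by at least $\sqrt2\sin(1/(2\Lambda))\ge1/(2\Lambda)$.

To prove Theorem 1(ii), take $R=\lceil\log_2(4n/\delta)\rceil$ and $\Lambda=L/4$.

**Seeds.** Partition $\mathbb R$ into $2^R$ intervals of equal standard Gaussian mass, labelled by $\{0,1\}^R$. Give the all-zero label to a central interval. Call $z$ *safe* if $|z|\le2^R$, its distance from every endpoint is at least $4^{-R}$, and its label is not all ones. A standard Gaussian is unsafe with probability at most $3\cdot2^{-R}$.

Let $z_1,\dots,z_{\lceil n/R\rceil}$ be independent standard Gaussians, and let $z_0$ be a fixed safe point with the all-zero label. All seeds are safe with probability at least $1-3\delta/4$. The labels of $z_1,z_2,\dots$ supply the bits $Z_k$, in blocks of $R$.

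A zero bit resets the hard-core recursion. So if $z_{j-1}$ and $z_j$ are safe, the $i$-th output of block $j$ depends only on $i$ and their two labels.

**State and readout.** At that output time, we use the state

$$\big(1,\ e(i),\ e(z_{j-1}),\ e(z_j)\big).$$

Its dimension is $6b+7=O(1+\log(n/\delta)/\log L)$, since $\Lambda\ge L^{1/3}$.

Let $T_0$ and $T_1$ be the sets of such states with safe seeds and outputs $0$ and $1$, respectively. States with different outputs differ in $i$ or in a label. By (12), $T_0$ and $T_1$ are at $\ell_\infty$-distance at least $1/(2\Lambda)$. Choose a finite $\varepsilon/(4\Lambda)$-net $T\subset T_0$, and put

$$r(h)=\min\{1,\ 2\Lambda\operatorname{dist}_\infty(h,T)\}.$$

This is a finite combination of maxima and minima of affine functions, and hence a ReLU network. It lies in $[0,\varepsilon/2]$ on $T_0$ and equals $1$ on $T_1$. For the norm $\frac12\|\cdot\|_\infty$, it is $L$-Lipschitz and the states have norm at most $1/2$.

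**Realisation.** A noise-free step can apply any linear map. Using the constant coordinate, such steps write $e(i)$, move the last register into the preceding one, and reset the last register to $e(0)$.

Between that reset and the first output of block $j$, choose an interval $[s_j,s_j+\tau]$. Using one channel of $X$, set $z_j=\tau^{-1/2}(X_{s_j+\tau}-X_{s_j})$. The normalised indicators of these intervals are orthonormal and tend weakly to zero in $L^2$ as $\tau\to0$. By (8), the mean of $(z_j)$ tends to zero and its covariance tends to the identity. Its law therefore converges in total variation to the standard Gaussian law. Fix $\tau$ so that the distance is at most $\delta/8$.

On $[s_j,s_j+\tau]$, the process $e(\tau^{-1/2}(X_t-X_{s_j}))$ solves a linear stochastic differential equation with $2\times2$ rotation blocks. Its Euler–Maruyama scheme converges in probability. Choose the grid so that, with probability at least $1-\delta/8$, all states at output times are within $\varepsilon/(2L)$ of their ideal values in our norm. The total failure probability is at most $3\delta/4+\delta/8+\delta/8=\delta$. $\square$

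**Sharpness of Theorem 3.** Let $\theta\le1/16$ and $\Lambda=1/(8\theta)$, and use the norm $\frac12\|\cdot\|_\infty$. By (12), the sets $e([4^{-R},2^R])$ and $e([-2^R,-4^{-R}])$ are at least $2\theta$ apart. Their $\theta/2$-neighbourhoods therefore form a $\theta$-split.

For standard Gaussian $z$, a sufficiently fine Euler–Maruyama approximation of $e(z)$ lands on each side with probability $1/2-O(4^{-R})$. Its factors satisfy $\mathrm{Gap}(\theta,\theta/(8\pi))$, but their product satisfies $\mathrm{Gap}(\theta,\kappa)$ only if $\kappa=O(4^{-R})$. The dimension is $2b+2$, and $\log\Lambda\ge\frac14\log(1/\theta)$. For large $d$ we can thus take $R$ of order $d\log(1/\theta)$, which forces $\kappa\le\theta^{\Omega(d)}$.

## D Proof of the smooth prior example

Put $Z_k=\mathbf 1\{\sin(\omega\dot X_{s_k})>0\}$. By the Riemann–Lebesgue lemma, the phases $\omega\dot X_{s_k}$ modulo $2\pi$ converge jointly in law to independent uniform variables as $\omega\to\infty$. Fix $\omega$ so that $(Z_k)$ is within $\delta/2$ of independent fair bits in total variation.

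By the theorems of Lusin and Weierstrass, there are polynomials $g(\xi)=\sum_ig_i\xi^i$ for which $g(\dot X_{s_k})$ is arbitrarily close to $Z_k$ in probability, for all $k\le n$.

Use the state $(1,x,y)$, started at $(1,0,0)$, with readout $x$. On consecutive short cells next to $s_k$, apply Horner's rule

$$y\leftarrow\frac{\Delta X}{\Delta t}\,y+g_i(1-x),\qquad i=\deg g,\dots,0.$$

Follow this by the noise-free step $(x,y)\leftarrow(y,0)$, and use the identity on all other cells. Every step has order one.

As the cells shrink, the difference quotients converge to $\dot X_{s_k}$. The outputs therefore converge almost surely to the solution of $x_k=g(\dot X_{s_k})(1-x_{k-1})$. This solution is continuous in the $n$ values $g(\dot X_{s_k})$. Choosing first $g$ and then the cells, we make all outputs $\varepsilon$-close to the hard-core recursion driven by $(Z_k)$, with probability at least $1-\delta/2$. $\square$
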